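# Nearly Matching Bounds on the Number of Steps in Markov Chain Distributed Particle Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Markov Chain Distributed Particle Filter (MCDPF) of Lee and West fuses the measurements of $m$ sensors by moving each particle through the network for $k$ steps. This paper bounds the required $k$ on every connected network. We assume a mixing signal and sub-Gaussian log-likelihoods whose variance parameters have a bounded sum. At fixed accuracy, the answer is the diameter plus a branched transport cost, up to logarithmic factors in $k$ and a constant factor in the accuracy. The upper bound is uniform in time and is attained by a reversible multiscale chain with a renormalized local update. The worst-case lower bound applies to all filters whose particles have nonnegative weights and do not interact during a measurement step. For equally informative sensors on an expander, or on a torus of fixed dimension at least two, $\sqrt m$ steps are necessary and sufficient up to logarithms. The original update needs order $m$ steps in the worst case on every regular network.**

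***Index Terms*—Branched transport, distributed estimation, Markov chain, particle filtering, renormalization.**

## I. Introduction

The convergence of particle filters is well understood when one processor can evaluate the likelihood [3]. In a sensor network the likelihood is a product whose factors are held by different nodes. These factors can be combined along a fixed route [4] or by consensus [5]. A separate literature gives time-uniform bounds for filters whose particles are shared among processors, each of which can evaluate the whole likelihood [6], [7].

The Markov Chain Distributed Particle Filter (MCDPF) of Lee and West [1] sends only particles. Each particle takes $k$ steps of a random walk and collects a fractional power of the likelihood at each node. For a fixed network and $N$ particles, Lee and West [2] bounded the root mean square error by $O(k^{-1/2}+N^{-1/2})$. They left open how the exchange should be chosen, suggested that large networks would need multiscale communication, and noted that their bound is not uniform in time.

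This paper addresses these questions when the network may be large but the total information in one round of measurements is bounded. Let $\omega_v$ be the share of that information held by sensor $v$, and let $D$ be the diameter. Choose a set $U$ of sensors with total share at least $1-\varepsilon^2$, and join each of them by a path to a common root. Let $F_e$ be the total share of the sensors whose paths use edge $e$. Define

$$\Gamma_\varepsilon=D+\min\sum_e\sqrt{F_e},\tag{1}$$

where the minimum is over $U$, the root and the paths. The sum is Gilbert's branched transport cost [8] with exponent $1/2$.

Put $L=\ln(2/\min_v\omega_v)$. Our main result, Theorem 14, has two parts.

- For sub-Gaussian log-likelihoods and a mixing signal, $O(\varepsilon^{-2}L^3\Gamma_\varepsilon)$ steps give error $O(\varepsilon)$ at every node and time. Each node launches $\lceil\varepsilon^{-2}\rceil$ particles.
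- On one such model, error $\varepsilon/100$ requires $\Omega(L^{-3/2}\Gamma_\varepsilon)$ steps of any exchange of noninteracting particles with nonnegative weights. The routes, the memory and the number of particles are unrestricted.

With equal shares on a two-dimensional torus, each particle therefore needs to meet only about $\sqrt m$ of the $m$ sensors. The same holds on an expander, where the ordinary random walk suffices (Corollary 11).

The mean weight of a walking particle is governed by a random Schrödinger operator whose potential is the log-likelihood. When $k\ll m$, the top eigenvalue of this operator has a large bias that depends on the particle's state. We write each log-likelihood as a sum of three Gaussian variables whose variances do not depend on the state, so that one deterministic correction serves all states. We then choose that correction by convex minimization and control the ground state on any graph that satisfies a Sobolev inequality.

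The closest earlier work on this operator concerns lattices and tori. It includes Gaussian eigenvalue fluctuations [9] and renormalization [10], [11]. Gaussian gradient inequalities were used for renormalization in [12]. The three-Gaussian decomposition is due to Song [13], and branching particles appear in [14]. The use of random hierarchies for concave network costs comes from [15], [16]. Our lower bound adapts the influence and level-one arguments of Boolean analysis [17].

Section II develops the graph results and Section III defines the filters. Section IV proves the error bound for a general chain, and Section V proves the main theorem. Section VI compares the result with the original MCDPF, and Section VII concludes.

## II. Random Walks on Graphs

Let $G=(V,E)$ be a connected graph with $m\ge2$ nodes, distance $d$ and diameter $D$. Let $\omega$ be a probability vector on $V$ with positive entries, and define $L$ as above. For a nonempty $U\subset V$, put $\mu_v=\omega_v/\omega(U)$ for $v\in U$. Then $2m\le e^L$ and $1/\mu_v\le e^L$.

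We write $\mu(f)$ for an integral, $\|f\|_{p,\mu}$ for the $L^p(\mu)$ norm, and $\|X\|_p$ for the $L^p$ norm of a random variable. The positive constants $C$ and $c$ may change from line to line. They are absolute unless stated otherwise.

### A. Reversible Chains

Symmetric conductances $A_{uv}\ge0$ on $U$ define a continuous-time chain with stationary law $\mu$. Its generator and Dirichlet form are

$$\mathcal Lf(u)=\frac1{\mu_u}\sum_vA_{uv}\big(f(v)-f(u)\big),\qquad \mathcal E(f)=\frac12\sum_{u,v}A_{uv}\big(f(u)-f(v)\big)^2 .$$

A jump from $u$ to $v$ follows a shortest path in $G$. The stationary number of steps per unit time is thus

$$\kappa=\sum_{u,v}A_{uv}\,d(u,v).$$

We say that the chain has *Sobolev constant* $\sigma>0$ if

$$\|f-\mu(f)\|_{4,\mu}^2\le\sigma\,\mathcal E(f)\quad\text{for all }f.\tag{2}$$

Such a chain is irreducible. The following lemma uses Nash's standard argument [18].

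*Lemma 1:* Assume (2). Fix $u$ and let $f_s(v)=e^{s\mathcal L}(u,v)/\mu_v-1$. Then $\|f_s\|_{2,\mu}\le2\sigma/s$. Moreover, if $-\mathcal L\chi=F-\mu(F)$ and $\mu(\chi)=0$, then

$$\|\chi\|_\infty\le C\sigma\sqrt{1+\ln(1/\mu_{\min})}\;\|F\|_{2,\mu}.$$

*Proof:* Let $h(s)=\|f_s\|_{2,\mu}^2$, so that $h'=-2\mathcal E(f_s)$. Since $\|f_s\|_{1,\mu}\le2$, Hölder's inequality gives

$$h^{3/2}\le\|f_s\|_{1,\mu}\|f_s\|_{4,\mu}^2\le-\sigma h'.$$

Hence $h(s)\le4\sigma^2/s^2$. Also $h\le1/\mu_{\min}$. Finally, (2) implies $h'\le-2h/\sigma$, so $h(s)\le4e^{-2(s-\sigma)/\sigma}$ for $s\ge\sigma$.

Reversibility gives $\mu(f_sf_{s'})=h((s+s')/2)$. Splitting the integral below at $\sigma\sqrt{\mu_{\min}}$ and $\sigma$ yields

$$\Big\|\int_0^\infty f_s\,ds\Big\|_{2,\mu}^2=4\int_0^\infty s\,h(s)\,ds\le C\sigma^2\big(1+\ln(1/\mu_{\min})\big).$$

Now apply Cauchy–Schwarz to $\chi(u)=\int_0^\infty\mu(f_sF)\,ds$. ∎

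### B. Ground States in a Gaussian Potential

For a potential $Q\in\mathbb R^U$, let $\lambda=\lambda(Q)$ be the largest eigenvalue of $\mathcal L+Q$. Let $\psi>0$ be its eigenvector, with $\mu(\psi^2)=1$. The eigenvalue is simple, so both are smooth in $Q$, and

$$\lambda(Q)=\max_{\mu(f^2)=1}\{\mu(Qf^2)-\mathcal E(f)\}.\tag{3}$$

The operator $\mathcal L^\psi f=\psi^{-1}(\mathcal L+Q-\lambda)(\psi f)$ generates the chain with conductances $A_{uv}\psi_u\psi_v$ and stationary law $\mu^\psi=\psi^2\mu$. Denote its Dirichlet form by $\mathcal E^\psi$. Differentiating the eigenvalue equation along a line with direction $\dot Q$, and writing $\chi=\dot\psi/\psi$, gives

$$\dot\lambda=\mu^\psi(\dot Q),\qquad-\mathcal L^\psi\chi=\dot Q-\dot\lambda,\qquad\mu^\psi(\chi)=0,\qquad\ddot\lambda=2\mathcal E^\psi(\chi).\tag{4}$$

In particular, $\lambda$ is convex, and strictly so in every nonconstant direction.

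Fix $\beta>0$. For a standard Gaussian vector $g\in\mathbb R^U$, consider

$$Q(v)=\beta g_v/\sqrt{\mu_v}-r_v.\tag{5}$$

On the hyperplane $\mu(r)=0$, the function $r\mapsto\mathbf E\lambda$ is strictly convex. It tends to infinity with $|r|$, because (3) gives $\mathbf E\lambda\ge\max_v(\mathcal L_{vv}-r_v)$. We take its unique minimizer, add the constant that makes $\mathbf E\lambda=0$, and call the result the *counterterm* $r$. By (4), the first-order condition says that $\mathbf E\psi_v^2$ does not depend on $v$. Thus

$$\mathbf E\lambda=0,\qquad\mathbf E\psi_v^2=1\quad(v\in U).\tag{6}$$

We use two standard Gaussian inequalities [19, Thm. 5.5], [20]. If $F$ is $\tau$-Lipschitz, then for real $s$ and $p\ge1$,

$$\mathbf Ee^{s(F-\mathbf EF)}\le e^{s^2\tau^2/2},\qquad\|F-\mathbf EF\|_p\le C_p\big\||\nabla F|\big\|_p.\tag{7}$$

*Theorem 2:* There is an absolute $\delta_0>0$ with the following property. Assume (2) and $\delta:=\beta\sigma L\le\delta_0$. Let $r$ be the counterterm, and put

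$$M=\min\{1,\|\ln\psi\|_\infty\},\qquad R=\lambda-\beta\sum_v\sqrt{\mu_v}\,g_v .$$

Then:

(a) $\Pr(M>1/2)\le e^{-cL/\delta^2}$ and $\|M\|_{32}\le C\delta$.

(b) $\|R\|_{32}\le C\beta\delta$, and $\mathbf E[e^{p\lambda};M<1]\le e^{4p^2\beta^2}$ for all $p>0$.

(c) $\mu(|r|)\le C\beta\sqrt m$.

*Proof:* We first bound the sensitivity of $\psi$ on the set $\{M<1\}$. There $e^{-1}\le\psi\le e$, so

$$\|f-\mu^\psi(f)\|_{4,\mu^\psi}^2\le4e\|f-\mu(f)\|_{4,\mu}^2\le4e^3\sigma\,\mathcal E^\psi(f).$$

A change $\dot g$ produces a change of potential with $\|\dot Q\|_{2,\mu}=\beta|\dot g|$. Applying Lemma 1 to the transformed chain in (4), we obtain

$$|\nabla_g\ln\psi_v|\le\tau:=C\delta/\sqrt L\quad\text{on }\{M<1\}.\tag{8}$$

The function $M$ is continuous and equals one off this open set. It is therefore $\tau$-Lipschitz everywhere.

Suppose for the moment that $\mathbf EM\le1/4$. By (7),

$$\Pr(M>1/2)\le p_0:=e^{-1/(32\tau^2)}.$$

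For sufficiently small $\delta_0$ we have

$$e^Lp_0^{1/32}\le\delta.\tag{9}$$

Define $\xi_v=\min\{1,2-2M\}(\psi_v^2-1)$. This function vanishes where $M=1$, and by (8) it is $30\tau$-Lipschitz. Since $|\psi_v^2-1|\le e^L$, the normalization (6) gives $|\mathbf E\xi_v|\le e^Lp_0$. The usual maximal inequality derived from (7) then gives

$$\mathbf E\max_v|\xi_v|\le e^Lp_0+30\tau\sqrt{2L}\le C\delta .$$

On $\{M\le1/2\}$ we have $M\le2\max_v|\xi_v|$. Decreasing $\delta_0$ if necessary, we have proved

$$\mathbf EM\le1/4\quad\Longrightarrow\quad\mathbf EM\le C\delta\le1/8.\tag{10}$$

Now replace $\beta$ by $s\beta$, for $0\le s\le1$, and use the corresponding counterterm. Implication (10) holds for each $s$. The minimizer is unique and the coercivity is uniform in $s$, so the counterterm is continuous in $s$. Hence $\mathbf EM$ is continuous in $s$. It vanishes at $s=0$ and cannot enter $(1/8,1/4]$. Thus $\mathbf EM\le C\delta$ at $s=1$, and (a) follows from (7).

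For (b), equation (4) gives $\partial\lambda/\partial g_v=\beta\sqrt{\mu_v}\,\psi_v^2$. Therefore

$$|\nabla R|=\beta\|\psi^2-1\|_{2,\mu}\le\beta\big(CM+e^L\mathbf 1_{\{M=1\}}\big).$$

Since $\mathbf ER=0$, the first claim follows from (a), (7) and (9).

Next let $\tilde\lambda$ be the supremum of the tangent planes of $g\mapsto\lambda$ at points of $\{M<1\}$. By convexity $\tilde\lambda\le\lambda$, with equality on that set. Also $\tilde\lambda$ is $e\beta$-Lipschitz and $\mathbf E\tilde\lambda\le0$. The second claim follows from (7).

For (c), Cauchy–Schwarz and (6) give $\mathbf E[\psi_u\psi_v]\le1$, and so $\mathbf E[\psi_v(\mathcal L\psi)_v]\le0$. Multiplying the eigenvalue equation by $\psi_v$ and taking expectations yields

$$r_v\le\mathbf E\big[(\beta g_v/\sqrt{\mu_v}-\lambda)\psi_v^2\big]\le C\beta/\sqrt{\mu_v}.$$

Here we used $\|\psi_v^2\|_2\le C$, from (9), and $\|\lambda\|_2\le C\beta$, from (b). Taking $f=1$ in (3) and using $\mathbf E\lambda=0$ shows that $\mu(r)\ge0$. Hence

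$$\mu(|r|)\le2\mu(r^+)\le C\beta\sum_v\sqrt{\mu_v}\le C\beta\sqrt m.\qquad∎$$

### C. Hierarchies

*Theorem 3:* There is a random sequence of nested partitions $\mathcal Q_0,\dots,\mathcal Q_J$ of $V$, from the singletons to $\{V\}$, with $J\le C\ln m$. The cells of $\mathcal Q_j$ have diameter at most $C2^j$ in the metric $d$, and every edge $e$ satisfies

$$\mathbf E\sum_j2^j\,\mathbf 1\{\mathcal Q_j\text{ separates the ends of }e\}\le C\ln m .$$

*Proof:* This is the decomposition of Fakcharoenphol, Rao and Talwar [16]. ∎

A *hierarchy* on $U$ consists of nested partitions $\mathcal P_0,\dots,\mathcal P_J$, from the singletons to $\{U\}$, together with maps $p_j:U\to U$. The map $p_j$ is constant on each cell of $\mathcal P_j$, and $p_0$ is the identity. The cost of the hierarchy is

$$H=\sum_{j<J}\sum_{S\in\mathcal P_j}\sqrt{\omega(S)}\;d\big(p_j(S),p_{j+1}(S)\big).$$

Route each $v\in U$ along shortest paths through $p_1(v),\dots,p_J(v)$. Subadditivity of the square root gives

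$$\Gamma_\varepsilon\le D+H\quad\text{whenever }\omega(V\setminus U)\le\varepsilon^2.\tag{11}$$

Let $\partial S$ denote the set of edges with exactly one end in $S$.

*Lemma 4:* Suppose that a node $o\in V$ and numbers $w_e\ge0$ satisfy

$$\sum_{e\in\partial S}w_e\ge\sqrt{\omega(S\cap U)}\quad\text{for all }S\subset V\setminus\{o\}.\tag{12}$$

Then $U$ has a hierarchy with $J\le CL$ and $H\le CL\sum_ew_e$.

*Proof:* By Theorem 3, some realization of the partitions satisfies

$$\sum_j2^j\sum_{S\in\mathcal Q_j}\sum_{e\in\partial S}w_e\le CL\sum_ew_e.$$

Intersect its cells with $U$, and let $o'$ be a point of $U$ nearest to $o$. For a cell $S\in\mathcal Q_j$ meeting $U$, let $p_j$ equal $o'$ if $o\in S$, and any point of $S\cap U$ otherwise. In the first case $d(o,o')\le\operatorname{diam}S$. Thus $d(p_j(S),p_{j+1}(S))\le C2^j$ always, and this distance is zero when $o\in S$. Apply (12) to the remaining cells. ∎

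## III. Particle Filters

The signal $X_t$ is a Markov chain on a Polish space, with initial law $\pi_0$ and kernel $K$. Given the signal, the measurements $y_{v,t}$ are independent and have positive densities $\rho_v(\cdot\mid X_t)$. The optimal filter $\pi_t$ is the law of $X_t$ given all measurements up to time $t$. We write the Bayes recursion as $\pi_t=\Phi_t(\pi_{t-1})$.

Fix a reference state $x_\circ$ and suppress the time index. Let

$$\ell_v(x)=\ln\frac{\rho_v(y_v\mid x)}{\rho_v(y_v\mid x_\circ)},\qquad\bar\rho(x)=\exp\sum_{v\in V}\ell_v(x).$$

Write $\mathbf E_\circ$ for expectation when the true state is $x_\circ$. We make two assumptions.

**(A1)** There is $I>0$ such that, for all $v$, $x$ and real $s$,

$$\mathbf E_\circ\exp\big(s(\ell_v(x)-\mathbf E_\circ\ell_v(x))\big)\le\exp(s^2I\omega_v/2).$$

**(A2)** There are $\eta>0$ and a probability measure $\nu$ such that $\eta\nu\le K(x,\cdot)\le\eta^{-1}\nu$ for all $x$.

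We call $I$ the total information. Assumption (A1) holds if $|\ell_v|\le\sqrt{I\omega_v}$, so it covers the bounded densities of [2]. It also holds for $y_v=h_v(x)+\mathcal N(0,\Sigma_v)$ when $|\Sigma_v^{-1/2}(h_v(x)-h_v(x_\circ))|^2\le I\omega_v$. Since $\mathbf E_\circ e^{\ell_v(x)}=1$, it implies

$$-I\omega_v/2\le\mathbf E_\circ\ell_v(x)\le0.\tag{13}$$

If node $u$ holds the estimate $\hat\pi_{u,t}$, the error of the filter is

$$\operatorname{err}=\sup_{t\ge1,\ u\in V,\ \|\varphi\|_\infty\le1}\big\|\hat\pi_{u,t}(\varphi)-\pi_t(\varphi)\big\|_2 .$$

The expectation includes the measurements as well as the randomness of the algorithm.

### A. Particle Exchange

A *$k$-step particle exchange* starts each measurement step with particles chosen without using the current measurements. A particle has a state, a nonnegative weight and arbitrary memory. It may change these, split, die, or move to a neighboring node. Its actions may depend on its own contents, the measurement at its present node, past data, and shared random seeds independent of the signal and measurements.

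The *path* of a particle includes the movements of its ancestors during this measurement step, and has at most $k$ edges. Finitely many particles remain at the end. Node $u$ reports the normalized weighted empirical measure of those at $u$, or $\delta_{x_\circ}$ if their total weight is zero.

The MCDPF, with its estimate taken before resampling, is such a filter. It uses the simple random walk and multiplies the weight by $\rho_v^{2|E|/(k\deg v)}$ on each visit to $v$.

### B. The Renormalized MCDPF

*Theorem 5:* There is an absolute $a_0\ge1$ with the following property. If $X$ is a centered real random variable with $\Pr(|X|\ge s)\le2e^{-a_0^2s^2/2}$ for all $s\ge0$, then $X$ is distributed as a sum of three standard normal variables, which may be dependent.

*Proof:* See [13, Thm. 0.4]. ∎

From now on $\beta=a_0\sqrt I$.

*Lemma 6:* Assume (A1), and give each node $v\in U$ an independent random seed $z_v$. There are measurable functions $g_{v,b}(x)$ of $(x,y_v,z_v)$, for $b=1,2,3$, such that

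$$\ell_v(x)=\beta\sqrt{\mu_v}\,\big(g_{v,1}(x)+g_{v,2}(x)+g_{v,3}(x)\big).\tag{14}$$

Under $\mathbf E_\circ$, each vector $g_b(x)=(g_{v,b}(x))_{v\in U}$ is Gaussian with identity covariance and a mean $\theta$ satisfying $|\theta|^2\le I$.

*Proof:* Since $\mu_v\ge\omega_v$, Theorem 5 applies to $(\ell_v(x)-\mathbf E_\circ\ell_v(x))/(\beta\sqrt{\mu_v})$. The laws on $\mathbb R^3$ with standard normal marginals form a compact metrizable set, on which the law of the sum depends continuously. The coupling can therefore be selected measurably in $x$.

Use $z_v$ to sample the triple conditionally on its sum. Then add $\theta_v=\mathbf E_\circ\ell_v(x)/(3\beta\sqrt{\mu_v})$ to each entry. Different nodes give independent triples, and (13) bounds $\theta$. ∎

For additive Gaussian noise, Theorem 5 is not needed. Take standard normal seeds with $z_{v,1}+z_{v,2}+z_{v,3}=0$, and set

$$g_{v,b}(x)=\frac{\ell_v(x)}{3\beta\sqrt{\mu_v}}+\Big(1-\frac{\operatorname{Var}_\circ\ell_v(x)}{9\beta^2\mu_v}\Big)^{1/2}z_{v,b}.$$

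The algorithm also uses two random routings, each of at most $k_0$ steps. They are independent of the data and are drawn independently for different particles. From any starting node:

- *dispatch* ends in $U$, with law at most $2\mu$;
- *delivery* ends at each $u\in V$ with probability between $(1-\varepsilon)/m$ and $(1+\varepsilon)/m$.

Shortest paths to randomly chosen destinations give $k_0=D$.

**Algorithm 1: Renormalized MCDPF**

*Initialization:* Set $\hat\pi_{v,0}=\pi_0$ at every node.

*Prediction step:* Each node $v$ draws $N/m$ independent particles from $\hat\pi_{v,t-1}K$ and dispatches them. It also draws a fresh seed $z_v$, which it uses for all particles at this time.

*Measurement step:* Each particle carries a private clock running from $0$ to $3$, and moves according to $\mathcal L$. While its clock is in $[b-1,b)$, a particle with state $x$ at node $v$ sees the potential

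$$Q_b(v)=\beta g_{v,b}(x)/\sqrt{\mu_v}-r_v .$$

It splits into two copies at rate $Q_b(v)^+$ and dies at rate $Q_b(v)^-$. Copies evolve independently. A particle is discarded if a jump would bring the steps taken by its ancestral line since dispatch above $k-2k_0$.

*Output step:* Particles whose clocks reach $3$ are delivered. The estimate $\hat\pi_{u,t}$ is the empirical measure of those that arrive at $u$, or $\delta_{x_\circ}$ if none arrive.

The clocks are simulated locally, so only movements require communication. Algorithm 1 is a $k$-step particle exchange with unit weights. The counterterm depends only on the chain and on $I$, and is computed once in advance. By uniqueness, it is constant when the chain is vertex-transitive.

## IV. Mean Square Convergence

Throughout this section we assume (A1), $0<\varepsilon\le1/2$, and

$$\omega(V\setminus U)\le\varepsilon^2,\qquad\text{(2) holds with }\sigma=\varepsilon/L,\qquad k\ge2k_0+\kappa/\varepsilon,\qquad N=m\lceil\varepsilon^{-2}\rceil.\tag{15}$$

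Constants in this section may depend on $I$. In the lemmas, $\varepsilon$ is also smaller than a suitable $\varepsilon_0(I)$, so Theorem 2 applies with $\delta=\beta\varepsilon$.

### A. Preliminaries

*Lemma 7:* Fix a true state $x^*$ and a particle state $x$. For $p\ge1$,

$$\|\bar\rho(x)\|_p+\|1/\bar\rho(x)\|_p\le C_p,\qquad\Big\|\sum_{v\notin U}\ell_v(x)\Big\|_p\le C_p\varepsilon .$$

For every measurable $F\ge0$ and a standard Gaussian vector $g$,

$$\mathbf EF(g_b(x))\le C\big(\mathbf EF(g)^4\big)^{1/4}.$$

*Proof:* Under $\mathbf E_\circ$, the first two bounds follow from independence, (A1) and (13). The true law has density $\bar\rho(x^*)$ with respect to the reference law. Hence $\mathbf EX\le C(\mathbf E_\circ X^2)^{1/2}$ for $X\ge0$, which transfers the bounds.

The density of $\mathcal N(\theta,\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$ has second moment $e^{|\theta|^2}\le e^I$. A second application of Cauchy–Schwarz proves the last claim. ∎

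### B. Proof of Mean Square Convergence

Consider one launched particle with state $x$. Let $\lambda_b,M_b,R_b$ be the quantities of Theorem 2 for the vector $g_b(x)$, and let $\Omega(x)$ be the event that all three $M_b$ are below one. Let $Y$ be the number of the particle's descendants delivered to a fixed node $u$. Write $\mathbf E'$ for expectation given the launched states, the measurements and the seeds.

*Lemma 8:* For every true state and every $x$,

$$\Pr(\Omega(x)^c)\le C\varepsilon^8/m,\tag{16}$$

$$\big\|\mathbf 1_{\Omega(x)}\,m\,\mathbf E'Y-\bar\rho(x)\big\|_4\le C\varepsilon,\tag{17}$$

$$\big\|\mathbf 1_{\Omega(x)}\,\mathbf E'Y^2\big\|_2\le C/m.\tag{18}$$

*Proof:* Theorem 2(a) and Lemma 7 give $\Pr(\Omega(x)^c)\le Ce^{-cL/\varepsilon^2}$. Since $m\le e^L$, this proves (16) for small $\varepsilon_0$.

Work on $\Omega(x)$, and at first ignore the limit on steps. The mean semigroup of the branching process in block $b$ is $e^{s(\mathcal L+Q_b)}$. Comparing the constant function with the ground state gives

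$$e^{s\lambda_b-2M_b}\le e^{s(\mathcal L+Q_b)}\mathbf 1\le e^{s\lambda_b+2M_b}.\tag{19}$$

Put $W=\prod_be^2(1+e^{\lambda_b})$. By Theorem 2(b), Lemma 7 and Hölder's inequality, $\|\mathbf 1_{\Omega(x)}W\|_p\le C_p$ for every $p$.

By (19), a particle alive at any clock time has on average at most $W$ descendants at clock time $3$. The semigroups are self-adjoint in $L^2(\mu)$, and the initial law is at most $2\mu$. Hence (19) also shows that the mean number of particles at $v$, at any clock time, is at most $2W\mu_v$.

Let $Z\le W$ be the mean number of survivors at clock time $3$. By (14),

$$\sum_b\lambda_b=\sum_{v\in U}\ell_v(x)+\sum_bR_b.$$

Together with (19), this gives

$$|\ln Z-\ln\bar\rho(x)|\le\Delta:=\sum_b(2M_b+|R_b|)+\Big|\sum_{v\notin U}\ell_v(x)\Big| .$$

Theorem 2 and Lemma 7 give $\|\Delta\|_8\le C\varepsilon$.

Now restore the limit on steps. Sum the steps taken since dispatch over the ancestral lines of all survivors of the unrestricted process. The mean of this sum is at most

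$$3\sum_{v,w}(2W\mu_v)\frac{A_{vw}}{\mu_v}\,d(v,w)\,W=6W^2\kappa .$$

The limit therefore removes on average at most $6W^2\varepsilon$ survivors. Including the delivery error, we obtain

$$|m\mathbf E'Y-\bar\rho(x)|\le13W^2\varepsilon+\Delta\,(W+\bar\rho(x))\quad\text{on }\Omega(x).$$

Hölder's inequality, Lemma 7 and (16) prove (17).

Finally, every pair of survivors separates at a unique split. The mean number of ordered pairs of distinct survivors is thus at most $4W^3\sum_b\mu(Q_b^+)$. Deliveries are independent, so

$$\mathbf E'Y^2\le\frac{2W}m+\frac{16W^3}{m^2}\sum_b\mu(|Q_b|).$$

Theorem 2(c) and Lemma 7 give $\|\mu(|Q_b|)\|_4\le C\sqrt m$. This proves (18). ∎

The next lemma treats one complete filter step. Let $\bar\pi_t=m^{-1}\sum_v\hat\pi_{v,t}$.

*Lemma 9:* Condition on the signal path and on the history of the filter through time $t-1$. Then, for every node $u$ and bounded $\varphi$,

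$$\big\|\hat\pi_{u,t}(\varphi)-\Phi_t(\bar\pi_{t-1})(\varphi)\big\|_2\le C\varepsilon\|\varphi\|_\infty .$$

The same bound holds with $\bar\pi_t$ in place of $\hat\pi_{u,t}$.

*Proof:* Take $\|\varphi\|_\infty\le1$ and put $\alpha=\bar\pi_{t-1}K$. The launched states $x^1,\dots,x^N$ are independent of one another and of the current measurements and seeds. Their laws average to $\alpha$. Define

$$\gamma(\varphi)=\alpha(\bar\rho\varphi),\qquad\hat\gamma(\varphi)=\frac mN\sum_i\mathbf 1_{\Omega(x^i)}Y_i\,\varphi(x^i).$$

By (16), all the events $\Omega(x^i)$ hold outside a set of probability $C\varepsilon^6$. When they hold, $\hat\gamma(\varphi)=\hat\gamma(1)\hat\pi_{u,t}(\varphi)$, even if no particle arrives. Consequently

$$\Big|\hat\pi_{u,t}(\varphi)-\frac{\gamma(\varphi)}{\gamma(1)}\Big|\le\frac{|(\hat\gamma-\gamma)(\varphi)|+|(\hat\gamma-\gamma)(1)|}{\gamma(1)}.\tag{20}$$

Jensen's inequality gives $1/\gamma(1)\le\alpha(1/\bar\rho)$. This factor depends only on the measurements, and its moments are bounded by Lemma 7.

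Write $(\hat\gamma-\gamma)(\varphi)$ as the sum of

$$T_1=\frac mN\sum_i\mathbf 1_{\Omega(x^i)}(Y_i-\mathbf E'Y_i)\varphi(x^i),$$

$$T_2=\frac1N\sum_i\big(\mathbf 1_{\Omega(x^i)}m\mathbf E'Y_i-\bar\rho(x^i)\big)\varphi(x^i),$$

$$T_3=\frac1N\sum_i\bar\rho(x^i)\varphi(x^i)-\alpha(\bar\rho\varphi).$$

The $Y_i$ are independent under $\mathbf E'$, so (18) gives $\|\mathbf E'T_1^2\|_2\le Cm/N\le C\varepsilon^2$. By (17), $\|T_2\|_4\le C\varepsilon$. Given the measurements, $T_3$ has mean zero and variance at most $\alpha(\bar\rho^2)/N$.

Cauchy–Schwarz now gives $\|T_j/\gamma(1)\|_2\le C\varepsilon$ for each $j$. The same estimates apply with $\varphi=1$, and (20) proves the first claim. Minkowski's inequality gives the second. ∎

*Theorem 10:* Assume (A1), (A2) and (15), with $0<\varepsilon\le1/2$. Then Algorithm 1 satisfies

$$\operatorname{err}\le C(I)\,\eta^{-4}\varepsilon .$$

The constant does not depend on the network, the chain or the dimension of the state.

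*Proof:* Since $\operatorname{err}\le2$, we may assume $\varepsilon\le\varepsilon_0(I)$. We use the standard stability argument of [21]. For $s<t$, the composition $\Phi_{s+1:t}=\Phi_t\circ\dots\circ\Phi_{s+1}$ has the form

$$\Phi_{s+1:t}(\alpha)(\varphi)=\frac{\alpha(h\,T\varphi)}{\alpha(h)} .$$

Here $h(x)$ is the likelihood of $y_{s+1:t}$ given $X_s=x$, and $T(x,\cdot)$ is the law of $X_t$ given $X_s=x$ and $y_{s+1:t}$.

By (A2), $\sup h\le\eta^{-2}\inf h$. Also $T$ is a product of $t-s$ kernels, each bounded below by $\eta^2$ times a probability measure. For $\|\varphi\|_\infty\le1$, subtracting a constant from $T\varphi$ therefore leaves a function $\phi$ with $\|\phi\|_\infty\le(1-\eta^2)^{t-s}$. As in (20),

$$\big|\big(\Phi_{s+1:t}(\alpha)-\Phi_{s+1:t}(\alpha')\big)(\varphi)\big|\le\frac{|(\alpha-\alpha')(h\phi)|+\|\phi\|_\infty|(\alpha-\alpha')(h)|}{\inf h}.$$

Take $\alpha=\bar\pi_s$ and $\alpha'=\Phi_s(\bar\pi_{s-1})$. Given the signal path, $h$ and $\phi$ are independent of the filter through time $s$. Lemma 9 thus bounds the $L^2$ norm of the right side by $C\eta^{-2}(1-\eta^2)^{t-s}\varepsilon$.

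Sum these bounds in the telescoping identity

$$\hat\pi_{u,t}-\pi_t=\big[\hat\pi_{u,t}-\Phi_t(\bar\pi_{t-1})\big]+\sum_{s=1}^{t-1}\big[\Phi_{s+1:t}(\bar\pi_s)-\Phi_{s+1:t}(\Phi_s(\bar\pi_{s-1}))\big],$$

and apply Lemma 9 to the first term. ∎

The theorem applies to the ordinary random walk, with no routing tables. Let $\mathcal A$ be an irreducible symmetric transition matrix on $G$ with nonnegative eigenvalues, such as the lazy walk on a regular graph or the lazy Metropolis walk on any graph. Let $\Theta$ be the best constant in (2) for the generator $\mathcal A-\mathrm{Id}$ and uniform $\mu$. Since $\|f\|_{2,\mu}^2\le\|f\|_{4,\mu}^2\le\sqrt m\,\|f\|_{2,\mu}^2$, the spectral gap gives

$$1\le\Theta\le\sqrt m/\operatorname{gap}(\mathcal A).\tag{21}$$

*Corollary 11:* Assume (A1) with $\omega_v=1/m$, and (A2). Let $0<\varepsilon\le1/2$, $N=m\lceil\varepsilon^{-2}\rceil$ and $k\ge11\,\varepsilon^{-2}\Theta\ln(2m)$. Then Algorithm 1 can be run using only moves of $\mathcal A$, with $\operatorname{err}\le C(I)\eta^{-4}\varepsilon$.

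*Proof:* Take $U=V$ and $\mathcal L=(\Theta L/\varepsilon)(\mathcal A-\mathrm{Id})$. Then $\sigma=\varepsilon/L$ and $\kappa\le\Theta L/\varepsilon$. Each eigenvalue $a$ of $\mathcal A$ satisfies $0\le a^n\le e^{-n(1-a)}$. The spectral expansion and Lemma 1 therefore give

$$|m\mathcal A^n(u,v)-1|\le\max_w\big(me^{n(\mathcal A-\mathrm{Id})}(w,w)-1\big)\le16\Theta^2/n^2 .$$

Hence $k_0=\lceil4\Theta/\sqrt\varepsilon\,\rceil$ steps of $\mathcal A$ serve for both dispatch and delivery, and (15) holds. ∎

## V. The Optimal Number of Steps

### A. A Multiscale Chain

*Lemma 12:* For $0<\varepsilon\le1/2$, there is a set $U$ with $\omega(V\setminus U)\le\varepsilon^2$ that carries a chain with Sobolev constant $\varepsilon/L$ and $\kappa\le CL^3\Gamma_\varepsilon/\varepsilon$.

*Proof:* Take $U$, a root $o$ and paths attaining (1). If $o\notin S$, every path from $S\cap U$ crosses $\partial S$. Thus $\sum_{e\in\partial S}F_e\ge\omega(S\cap U)$, and $w_e=\sqrt{F_e}$ satisfies (12). Lemma 4 gives a hierarchy with $J\le CL$ and $H\le CL\Gamma_\varepsilon$.

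Let $B=4JL/\varepsilon$. For each $j<J$ and $S\in\mathcal P_j$, add the conductance $B\sqrt{\mu(S)}$ between $p_j(S)$ and $p_{j+1}(S)$. Since $\omega(U)\ge3/4$, we have $\kappa\le3BH$, as required.

Given $f$, the function $f_j=f\circ p_j-f\circ p_{j+1}$ is constant on the cells of $\mathcal P_j$, and

$$\|f_j\|_{4,\mu}^2=\Big(\sum_S\mu(S)f_j(S)^4\Big)^{1/2}\le\sum_S\sqrt{\mu(S)}\,f_j(S)^2 .$$

The sum $\sum_jf_j$ differs from $f$ by a constant. Therefore

$$\|f-\mu(f)\|_{4,\mu}^2\le4J\sum_j\|f_j\|_{4,\mu}^2\le\frac{4J}B\,\mathcal E(f)=\frac\varepsilon L\,\mathcal E(f).\qquad∎$$

### B. A Lower Bound for Particle Exchange

In the *binary model*, the states $X_t$ are independent and uniform on $\{0,1\}$, and $x_\circ=0$. The measurements take values $\pm1$, with

$$\rho_v(y\mid x)=\frac{1+x\,s_vy}2,\qquad s_v=\frac{\sqrt{\omega_v}}2 .$$

Here $|\ell_v|\le\sqrt{\omega_v}$, so (A1) and (A2) hold with $I=\eta=1$.

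*Lemma 13:* Suppose a $k$-step particle exchange has $\operatorname{err}\le\varepsilon/100$ on the binary model, where $0<\varepsilon\le1/2$. Then $D\le2k$. Moreover, (12) holds for some $o$, some $U$ with $\omega(V\setminus U)\le\varepsilon^2$, and some weights with $\sum_ew_e\le C\sqrt L\,k$.

*Proof:* Fix any node $o$, and let $f=\hat\pi_{o,1}(\{1\})$. The exact posterior probability is $f^*=\bar\rho(1)/(1+\bar\rho(1))$. Under $\mathbf E_\circ$ the $y_v$ are independent uniform signs, and $\mathbf E_\circ(f-f^*)^2\le2\operatorname{err}^2$.

We first show that $f$ is correlated with most sensors. Put $\Lambda=\prod_{u\ne v}(1+s_uy_u)$. Averaging over $y_v$ gives

$$\mathbf E_\circ[f^*y_v]=\mathbf E_\circ\frac{s_v\Lambda}{(1+\Lambda)^2-s_v^2\Lambda^2}\ge s_v\,\mathbf E_\circ\frac\Lambda{(1+\Lambda)^2}.$$

The variable $\Lambda$ has mean one and variance at most $e^{1/4}-1$. By Chebyshev's inequality, it lies in $[1/4,7/4]$ with probability at least $0.49$. On that interval $\Lambda/(1+\Lambda)^2\ge0.16$. Hence $\mathbf E_\circ[f^*y_v]\ge\sqrt{\omega_v}/30$.

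Define $U=\{v:\mathbf E_\circ[fy_v]\ge\sqrt{\omega_v}/60\}$. Bessel's inequality for $f-f^*$ gives

$$\omega(V\setminus U)\le7200\operatorname{err}^2\le\varepsilon^2 .$$

If $d(o,v)>k$, then $f$ is independent of $y_v$, so $v\notin U$. Since $o$ is arbitrary, every ball of radius $k$ has share at least $3/4$. Any two such balls meet, which proves $D\le2k$.

Now let $o\notin S$ and $a=\omega(S\cap U)>0$. The variable

$$Z=a^{-1/2}\sum_{v\in S\cap U}\sqrt{\omega_v}\,y_v$$

has mean zero and variance one, and $\mathbf E_\circ[fZ]\ge\sqrt a/60$.

Let $P_S$ be the fraction of the final weight at $o$ carried by particles whose paths meet $S$. Define $P_e$ likewise for paths that use $e$. Set both to zero when the total weight is zero. Let $f_S$ be the estimate formed only from particles at $o$ whose paths avoid $S$, with value zero if their total weight is zero.

These particles do not depend on the measurements in $S$, so $f_S$ is independent of $Z$. The weights are nonnegative, so $|f-f_S|\le P_S$. For every $z>0$, Cauchy–Schwarz and Hoeffding's inequality now give

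$$\frac{\sqrt a}{60}\le\mathbf E_\circ[(f-f_S)Z]\le z\,\mathbf E_\circ P_S+\mathbf E_\circ\big[|Z|;|Z|>z\big]\le z\,\mathbf E_\circ P_S+\sqrt2\,e^{-z^2/4}.$$

Since $a\ge e^{-L}$, a choice $z=C\sqrt L$ makes the last term at most $\sqrt a/120$.

A path that meets $S$ and ends at $o$ crosses $\partial S$, so $P_S\le\sum_{e\in\partial S}P_e$. Thus $w_e=120z\,\mathbf E_\circ P_e$ satisfies (12). Finally, $\sum_eP_e\le k$, because every path has at most $k$ edges. ∎

We can now prove the main theorem.

*Theorem 14:* There are absolute constants $C_1,c_1>0$ such that the following holds for every connected network with $m\ge2$ nodes, all positive shares $\omega$, and all $0<\varepsilon\le1/2$.

(a) Suppose that

$$k\ge C_1\,\varepsilon^{-2}L^3\,\Gamma_\varepsilon .$$

There is a reversible chain, depending only on $G$, $\omega$ and $\varepsilon$, for which Algorithm 1 satisfies $\operatorname{err}\le C(I)\eta^{-4}\varepsilon$ on every model obeying (A1) and (A2). Each node launches $\lceil\varepsilon^{-2}\rceil$ particles per measurement.

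(b) On the binary model, which obeys (A1) and (A2) with $I=\eta=1$, every $k$-step particle exchange with $\operatorname{err}\le\varepsilon/100$ satisfies

$$k\ge c_1L^{-3/2}\,\Gamma_\varepsilon ,$$

whatever its number of particles.

*Proof:* For (a), use the chain of Lemma 12 and $k_0=D$ in Theorem 10. For (b), Lemmas 13 and 4 give a hierarchy with $H\le CL^{3/2}k$. By (11), $\Gamma_\varepsilon\le2k+CL^{3/2}k$. ∎

## VI. Performance Comparison With the MCDPF

We first show that the gain over [2] requires a change of algorithm.

*Theorem 15:* There is an absolute $c>0$ with the following property. Consider the binary model with equal shares on a regular graph. If $1\le k\le cm$, then the MCDPF estimate [2, eq. (13)] of $\pi_1(\{1\})$ has root mean square error at least $c$, for every $N$.

*Proof:* Work under $\mathbf E_\circ$, and put $s=1/(2\sqrt m)$. After cancelling the common factor $2^{-m}$, particles in state $0$ have weight one. A particle in state $1$ with visit counts $n_v$ has log-weight

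$$\frac m2\ln(1-s^2)+\frac mk\operatorname{artanh}(s)\sum_vn_vy_v .$$

The first term is at least $-1$. Given the route, the second is a Rademacher sum with variance at least $m/(4k)$, since $\sum_vn_v^2\ge k$. By symmetry and the Paley–Zygmund inequality, it is at least $\frac14\sqrt{m/k}$ with probability at least $3/32$.

For small $c$, each particle therefore has state $1$ and weight at least $10^4$ with probability at least $3/64$. Hence, with probability at least $0.02$, such particles make up at least $2\%$ of the population. The estimated odds are then at least $200$.

The true odds $\bar\rho(1)$ have mean one, so they exceed $100$ with probability at most $0.01$. The error is thus at least $1/101-1/201$ with probability at least $0.01$ given $X_1=0$. ∎

For equal shares and $\varepsilon\le1/2$, every connected network satisfies

$$D+\tfrac14\sqrt m\le\Gamma_\varepsilon\le D+\sqrt{mD}.\tag{22}$$

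For the lower bound, the paths in (1) use at least $3m/4-1\ge m/4$ edges, each with $F_e\ge1/m$. For the upper bound, use a breadth-first tree, on which $\sum_eF_e\le D$, and apply Cauchy–Schwarz. Thus, at fixed $\varepsilon$, $I$ and $\eta$, Theorem 14 improves polynomially on the MCDPF for every family of regular networks with diameter $m^{1-\Omega(1)}$.

On a torus of fixed dimension $q$ with equal side lengths, the hierarchy of dyadic boxes costs $O\big(\sqrt m\sum_j2^{j(1-q/2)}\big)$. This is $O(\sqrt m\ln m)$ for $q=2$ and $O(\sqrt m)$ for $q\ge3$.

For the lazy walk on that torus, let $\gamma_j$ be the nonzero eigenvalues of $\mathrm{Id}-\mathcal A$, and let $\hat f_j$ be the corresponding Fourier coefficients. The Hausdorff–Young and Hölder inequalities give

$$\|f-\mu(f)\|_{4,\mu}^2\le\Big(\sum_j|\hat f_j|^{4/3}\Big)^{3/2}\le\Big(\sum_j\gamma_j^{-2}\Big)^{1/2}\sum_j\gamma_j|\hat f_j|^2 .$$

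Hence $\Theta=O(m^{2/q})$ for $q\le3$, and $\Theta=O(\sqrt{m\ln m})$ for $q\ge4$. Table I collects these estimates together with (21) and (22).

**TABLE I.** Steps per measurement for equal shares, fixed $I\ge1$ and $\eta$, and fixed small error. Logarithmic factors are omitted, and lower bounds are worst-case.

| Network | Original MCDPF (necessary) | Algorithm 1, ordinary walk (sufficient) | Best particle exchange (necessary and sufficient) |
|---|---|---|---|
| Ring | $m$ | $m^2$ | $m$ |
| Torus, $q=2$ | $m$ | $m$ | $\sqrt m$ |
| Torus, $q=3$ | $m$ | $m^{2/3}$ | $\sqrt m$ |
| Torus, $q\ge4$ | $m$ | $\sqrt m$ | $\sqrt m$ |
| Regular expander | $m$ | $\sqrt m$ | $\sqrt m$ |

The proof that $D\le2k$ uses only that information travels one edge per step. On the ring and the two-dimensional torus, the number of steps in Theorem 14(a) is therefore optimal among all distributed algorithms, up to logarithms at fixed accuracy.

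## VII. Conclusion

For mixing signals and sub-Gaussian log-likelihoods with bounded total information, the quantity (1) governs the number of steps that particle exchange needs on any network. A reversible multiscale chain attains it up to logarithmic factors at fixed accuracy, in line with the suggestion in [2]. The error bound holds at every node and is uniform in time.

The results have several limits. The error constant grows with $I$, so they do not remove the curse of dimensionality. We count steps and impose no bandwidth limit on individual links. The counterterm is defined by a convex problem whose numerical cost we have not analyzed. Apart from its diameter term, the lower bound does not cover methods that merge messages, such as consensus. Finally, the two bounds on $k$ differ by a factor of order $\varepsilon^{-2}L^{9/2}$, and closing this gap remains open.
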